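# Efficient Resource Allocation when Only One Objective Function is Well-Shaped

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the aggregation, or (max,+)-convolution, of two objective functions given as tables of total length $N$. Linear time suffices if one of them is concave, whatever the other looks like. We extend this to two kinds of nearly concave functions, still assuming nothing about the shape of the second function.

First, suppose that one function is itself an aggregate of any number of functions, each of which is concave or has a domain of diameter at most $k$. Then aggregation takes $O(Nk^2\log k)$ time, without knowledge of the components or of $k$. The best previous bound for this task was exponential in $k$.

Second, suppose that the values are word-sized integers and that one function consists of $s$ segments, each within $\Delta\ge1$ of a convex or concave function. Then the aggregated function can be computed in $O(s\Delta N\log^3N)$ time. The previous algorithm of this type required both functions to be nearly concave. Both our algorithms are deterministic.

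## 1 Introduction

### 1.1 The Problem

An objective function maps the integers to $\mathbb R\cup\{-\infty\}$. Its *domain*, the set where it is finite, is assumed to be finite and non-empty. If the extreme points of the domain are $R^{min}$ and $R^{max}$, the function has *span* $R^{max}-R^{min}$ and is stored as a table of length $I=R^{max}-R^{min}+1$. The domain of a concave function is an interval.

Given $f_1$ and $f_2$, with tables of lengths $I_1$ and $I_2$, we want their *aggregate*

$$f_t(r)=\max_{a+b=r} f_1(a)+f_2(b) \tag{1}$$

for every total $r$. We write $N=I_1+I_2$. Trying all pairs takes $\Theta(I_1I_2)$ time.

Andersson and Ygge [2001] asked how this cost can be made to depend on the shapes of the functions. They obtained $O(I_1s_2+I_2s_1)$ time for functions with $s_1$ and $s_2$ convex or concave segments. They also made two observations about aggregation in a tree. The number of segments tends to grow towards the root, yet the functions look more and more concave.

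The number of segments thus misses two kinds of regularity. A function may be the aggregate of many small participants, or it may be a simple curve with small errors added. In both cases it can have $\Omega(I)$ segments. We show how to exploit either kind of regularity exactly, even when the other operand is arbitrary.

### 1.2 Main results

In the first theorem, additions, subtractions and comparisons of real values take unit time.

**Theorem 1** *Let $k\ge2$, and let $u$ be the aggregate of any number of functions, each of which is concave or has span at most $k$. Let $f_1=u+\psi$, where $\psi$ is concave, and let $f_2$ be arbitrary. From the tables of $f_1$ and $f_2$ alone, one can compute $f_t$ and an optimal allocation for every feasible total in $O(Nk^2\log k)$ time. The value of $k$ need not be known.*

The term $\psi$ may be zero. It can also express a capacity limit or a convex transmission cost.

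The proof introduces a measure of shape that we call the *grain*. Section 2 gives an algorithm whose cost per table entry is linear in the grain of $f_1$. It aggregates $f_2$ with a few artificial knapsack items read off the table of $f_1$, and uses the result to locate the optimal allocations. Section 3 shows that the functions in Theorem 1 have grain $O(k^2\log k)$, however many components they have.

The second theorem is for a word RAM in which $N$ and each function value fit in a word. Call a segment of $f_1$ *$\Delta$-concave* if there is a real concave function $\phi$ with

$$\phi-\Delta\le f_1\le\phi \tag{2}$$

on the segment. Define *$\Delta$-convex* in the same way, with $\phi$ convex.

**Theorem 2** *Let $f_1$ and $f_2$ take integer values throughout their intervals, and let $\Delta\ge1$ be an integer. Suppose that $f_1$ can be divided into $s$ segments, each $\Delta$-concave or $\Delta$-convex. Then $f_t$ can be computed in $O(\Delta(I_1+sI_2)\log^3N)$ time. Neither $\Delta$ nor the segments need be known.*

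Theorem 2 returns the values of $f_t$. The allocation for any particular total can then be found by a linear scan.

### 1.3 A note on earlier work

If $f_1$ is exactly concave, matrix searching solves (1) in linear time [Aggarwal *et al.*, 1987]. If it is exactly convex, almost linear time suffices [Klawe and Kleitman, 1990]. The error-free case of Theorem 2 is therefore known. For further exact shapes, see [Gribanov *et al.*, 2022]. Without assumptions on shape, truly subquadratic time has recently been achieved for polynomially bounded integers [Alman and Vassilevska Williams, 2026], but that bound is far from linear.

The closest predecessor of Theorem 1 is due to Zhou [2026]. He defines the *tropical decomposition width* of a function as the least $k$ for which it is an aggregate of functions of span at most $k$. His two algorithms also work from the tables alone.

The closest predecessor of Theorem 2 is due to Bringmann and Cassis [2023]. It follows work on knapsack tables by Bateni *et al.* [2018], and Bui [2026] has removed a logarithmic factor from it. The table compares these results, in maximization form, with ours.

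| Assumption on $f_1$ | Assumption on $f_2$ | Time | Source |
|---|---|---|---|
| width $\le k$ | width $\le k$, with $k$ given | $O(Nk^2)$ | Zhou |
| width $\le k$ | none | $O(Ne^{k(1+o(1))})$ | Zhou |
| width $\le k$ | none | $O(Nk^2\log k)$ | Theorem 1 |
| integral, $\Delta$-concave | integral, $\Delta$-concave | $\tilde O(N\Delta)$ | Bringmann and Cassis |
| integral, $\Delta$-concave or $\Delta$-convex | integral | $\tilde O(N\Delta)$ | Theorem 2 |

There is a natural obstacle behind the exponential bound. Zhou proves that all functions of width at most $k$ are concave along every progression of step $L$ exactly when $L$ is a multiple of $\operatorname{lcm}(1,\dots,k)$. We avoid this by using different steps in different places and asking for less than concavity.

Several of our tools are borrowed. Adding all knapsack items of one size by matrix searching is the method of Axiotis and Tzamos [2019]. It already gives $O(Nk)$ time when $f_1$ is the aggregate of known two-point functions of span at most $k$. The removal of almost common divisors and the covering of residues in Section 3 come from work on dense subset sums [Galil and Margalit, 1991; Bringmann and Wellnitz, 2021]. The exchange of subsets with equal sums is the usual proximity argument for knapsack, as in [Polak *et al.*, 2021]. Section 5 adopts from Bringmann and Cassis the idea of covering the nearly optimal pairs by dyadic boxes and treating each box by fast convolution.

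## 2 The Aggregation Algorithm

We use the following result of Aggarwal *et al.* [1987].

**Fact 1** *Suppose that the entries of a matrix $B$ can be evaluated in constant time and satisfy*

$$B[r,b]+B[r',b']\ge B[r,b']+B[r',b]\qquad(r<r',\ b<b'). \tag{3}$$

*Then all row maxima can be found in time linear in the number of rows and columns. In particular, a concave function can be aggregated with an arbitrary one in linear time.*

Only additions and comparisons are involved, so the values may also be lexicographically ordered pairs.

**Definition 1** *Let $M\ge1$ and $p$ be integers. An $M$-stride of $f$ at $p$ is a pair $(w,c)$, with $w\in\{1,\dots,M\}$ and $c$ real, such that*

$$f(a+w)\ge f(a)+c\quad\text{for all }a\le p, \tag{4}$$

$$f(a-w)\ge f(a)-c\quad\text{for all }a\ge p+M. \tag{5}$$

*The grain $\gamma(f)$ is the least $M$ such that $f$ has an $M$-stride at every $p$ with $R^{min}\le p\le R^{max}-M$.*

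In words, a lot of $w$ units is worth buying for $c$ at or below $p$, and worth selling for $c$ at or above $p+M$. Nothing is required in between.

An $M$-stride is also an $M'$-stride for every $M'\ge M$. A concave function has grain 1, and every function has grain at most its table length.

**Lemma 1** *If $\psi$ is concave and $f+\psi$ has a non-empty domain, then $\gamma(f+\psi)\le\gamma(f)$.*

**Proof.** Let $M=\gamma(f)$, and let $p$ and $p+M$ lie between the extreme points of the domain of $f+\psi$. Take an $M$-stride $(w,c)$ of $f$ at $p$. By concavity, $(w,\psi(p+w)-\psi(p))$ is an $M$-stride of $\psi$ at $p$. Add the corresponding inequalities. □

Translate $f_1$ so that its table runs from $0$ to $I_1-1$. Algorithm 1 makes two passes. In each pass it ignores every second interval of length $M$, so that (4) or (5) applies to every remaining point for each stride in use.

---

**Algorithm 1:** AGGREGATION BY STRIDES

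1. Try $M=1,2,4,\dots$ until $f_1$ has an $M$-stride at every multiple $p$ of $M$ with $0\le p\le I_1-1-M$. Set all entries of $f_t$ to $-\infty$.

2. Perform the following steps once for the even multiples of $M$ and once for the odd multiples.

   a. Let $p_1<\dots<p_J$ be the positions of this parity, with strides $(w_j,c_j)$. Put $W_j=w_1+\dots+w_j$ and $W_0=0$.

   b. Remove the open intervals $(p_j,p_j+M)$ from $[0,I_1-1]$. Call the remaining intervals, from left to right, the *blocks* $A_0,\dots,A_J$.

   c. For every $z$ compute
   $$h(z)=\max\Big\{f_2(b)+\sum_{j\in S}c_j\ :\ S\subseteq\{1,\dots,J\},\ b+\sum_{j\in S}w_j=z\Big\}.$$
   When $h(z)$ is finite, let $b(z)$ be the smallest $b$ that attains it.

   d. For every such $z$, test whether $z-b(z)=W_j$ for some $j$. If so, for each $a\in A_j$, compare $f_1(a)+f_2(b(z))$ with $f_t(a+b(z))$. Keep the larger value and its allocation.

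---

**Lemma 2** *Algorithm 1 computes $f_t$ and an optimal allocation for every feasible total.*

**Proof.** Fix a feasible total, and let $(a,b)$ be its optimal allocation with the smallest $b$. The open intervals removed in the two passes are disjoint. Hence in at least one pass $a$ belongs to a block $A_j$. Put $z=b+W_j$. It suffices to show that $b(z)=b$, since the algorithm then examines $(a,b)$.

Let $b'=b(z)$, and let $S$ be a set that attains $h(z)$ together with $b'$. Put

$$S^-=\{1,\dots,j\}\setminus S,\qquad S^+=S\setminus\{1,\dots,j\}.$$

Write $w(\cdot)$ and $c(\cdot)$ for sums over these sets. The pair $(b,\{1,\dots,j\})$ is feasible for $h(z)$. Thus $b'=b+w(S^-)-w(S^+)$ and

$$f_2(b')\ge f_2(b)+c(S^-)-c(S^+). \tag{6}$$

If equality holds in (6), then $b'\le b$ by the definition of $b(z)$.

Starting from $a$, subtract $w_i$ for each $i\in S^-$, in decreasing order of $i$. Just before $w_i$ is subtracted, the current point is at least

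$$p_j+M-(j-i)M\ge p_i+M,$$

so (5) applies. Then add $w_i$ for each $i\in S^+$, in increasing order of $i$. Just before $w_i$ is added, the current point is at most

$$p_{j+1}+(i-j-1)M\le p_i,$$

so (4) applies. We arrive at $a'=a-w(S^-)+w(S^+)$, and

$$f_1(a')\ge f_1(a)-c(S^-)+c(S^+). \tag{7}$$

Now $a'+b'=a+b$. Adding (6) and (7) shows that $(a',b')$ is at least as good as $(a,b)$. It is therefore optimal, and equality holds in (6). Optimality gives $b'\ge b$, and equality gives $b'\le b$. □

**Lemma 3** *Algorithm 1 can be implemented in $O(N\gamma(f_1))$ time.*

**Proof.** Consider one value of $M$ in Step 1. For each $w\le M$, two scans of the table give, for all $p$,

$$\alpha_w(p)=\min_{a\le p}\big(f_1(a+w)-f_1(a)\big),\qquad \beta_w(p)=\max_{a\ge p+M}\big(f_1(a)-f_1(a-w)\big).$$

Here $a$ ranges over the domain. A stride of length $w$ exists at $p$ exactly when $\alpha_w(p)\ge\beta_w(p)$, and we then choose $c=\alpha_w(p)$. A trial costs $O(I_1M)$. The doubling stops with $M<2\gamma(f_1)$.

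In Step 2c, start from the table of pairs $(f_2(b),-b)$ and add the strides one length at a time. Since $\alpha_w$ is non-increasing, the strides of length $w$ already appear in order of non-increasing value. The best value of $\ell$ of them is therefore a prefix sum, which is concave in $\ell$. Applying Fact 1 to each residue class modulo $w$ adds them all in $O(N)$ time, because every table has length at most $I_2+W_J\le N$. There are at most $M$ lengths, so this step costs $O(NM)$.

In Step 2d there are at most $N$ values of $z$. The numbers $W_j$ are distinct, so each $z$ selects at most one block, which is found by table lookup. A block has at most $2M$ integer points. This step also costs $O(NM)$. □

## 3 Finding Strides in an Aggregated Function

The algorithm finds strides by inspecting the table. It remains to prove that short ones exist. For this we must be able to add one and the same amount $w$, at a good price, to every total well below a given point.

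### 3.1 Subset Sums

The first lemma collects two standard pigeonhole facts.

**Lemma 4**

*(a) Two lists, each of $k$ integers from $\{1,\dots,k\}$, have non-empty sublists with equal sums.*

*(b) For any $g\ge1$, a list of integers can be divided into groups of at most $g$ members, each with sum divisible by $g$, and fewer than $g$ remaining members.*

**Proof.** (a) Let $P_0,\dots,P_k$ and $Q_0,\dots,Q_k$ be the prefix sums, named so that $P_k\le Q_k$. For each $i$, take the first $j$ with $Q_j\ge P_i$. The $k+1$ differences $Q_j-P_i$ lie in $\{0,\dots,k-1\}$. Two of them coincide, and subtracting gives the sublists.

(b) Among the $g+1$ prefix sums of any $g$ members, two are congruent modulo $g$. Remove the group between them and repeat. □

We write $\Sigma E$ for the sum of a list $E$.

**Lemma 5** *Let $E$, $G_1$ and $G_2$ be lists of integers from $\{1,\dots,k\}$. Suppose that, for each $d\in\{2,\dots,k\}$, at least $6k$ members of $E$ are not divisible by $d$. Then every integer $T$ with*

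$$\Sigma E\le T\le\min(\Sigma G_1,\Sigma G_2)$$

*is a subset sum of the three lists together.*

**Proof.** We first split $E$ into $E_1$ and $E_2$, each having at least $k$ non-multiples of every $d\in\{2,\dots,k\}$. Assign the members by independent fair coin tosses. By Hoeffding's inequality, the probability of failure for a given $d$ and a given part is at most $e^{-4k/3}$. Since $2ke^{-4k/3}<1$, a suitable split exists.

Next, the subset sums of $E_j$ meet every residue class modulo every $e\le k$. To see this, start from $X=\{0\}\subseteq\mathbb Z_e$. While $X\ne\mathbb Z_e$, the translations that preserve $X$ form a proper subgroup. This subgroup consists of the multiples of some divisor $d\ge2$ of $e$. Take an unused member $v$ of $E_j$ that is not divisible by $d$, and replace $X$ by the larger set $X\cup(X+v)$. Fewer than $k$ steps are needed, so such a member is always available.

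If a finite set of integers meets every class modulo $e$, its union with its translate by $e$ has at least $e$ more elements, since each class gets a new maximum. Adding the members of $G_j$ one by one, we find that $E_j$ and $G_j$ together have at least $1+\Sigma G_j$ subset sums. These sums lie in $[0,\Sigma E_j+\Sigma G_j]$. Hence they miss at most $\Sigma E_j$ integers of that interval, which contains $[0,T]$.

There are $T+1$ ways to write $T=T_1+T_2$ with non-negative integers. For at most $\Sigma E_1+\Sigma E_2\le T$ of them, some $T_j$ is missed. One way remains. □

### 3.2 Moving towards a Price Allocation

Let $u$ be the aggregate of functions $u_1,\dots,u_m$ of span at most $k$. An allocation $y=(y_1,\dots,y_m)$ *has price* $\lambda$ if each $y_i$ maximizes $u_i(x)-\lambda x$.

Start with every component at the left end of its domain. Traverse the edges of all the upper convex hulls in order of non-increasing slope, moving one component at a time. This gives a coordinatewise increasing *chain* of allocations. Their totals run from $R^{min}$ to $R^{max}$ in steps of at most $k$. Each allocation has a price, namely the slope of the edge just traversed, or the first slope for the initial allocation. These prices are non-increasing along the chain. (If there are no edges, the domain is a single point and the grain is 1.)

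Put

$$n_0=8k(\lfloor\log_2k\rfloor+1),\qquad L=n_0k.$$

Note that $L\ge8k^2$.

**Lemma 6** *Let $y$ be an allocation in the chain, with total $p$ and price $\lambda$. There is a positive integer $g\le k$ such that*

$$u(a+w)\ge u(a)+\lambda w$$

*for every $a\le p-6L$ and every multiple $w$ of $g$ in $[L,2L]$.*

**Proof.** We may assume that the domain contains a point at or below $p-6L$. Let $y'$ be the last allocation in the chain with total at most $p-L$. Its total exceeds $p-L-k$, and its price $\lambda'$ is at least $\lambda$.

*Choice of $g$.* The differences $e_i=y_i-y'_i$ lie in $[0,k]$ and sum to at least $L$. We can therefore choose a set $\mathcal R$ of $n_0$ indices with $e_i>0$.

Start with $g=1$ and repeat the following as long as possible. If some integer $d\ge2$ divides all but fewer than $8k$ of the numbers $e_i/g$, $i\in\mathcal R$, delete the exceptions from $\mathcal R$ and multiply $g$ by $d$.

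After at most $\lfloor\log_2k\rfloor+1$ rounds, fewer than $n_0$ indices have been deleted. So $g$ still divides some positive $e_i\le k$. Since $g$ at least doubles in each round, the process stops within $\lfloor\log_2k\rfloor$ rounds, with $g\le k$. At that point,

$$\text{for each }d\ge2,\text{ at least }8k\text{ of the integers }e_i/g,\ i\in\mathcal R,\text{ are not divisible by }d. \tag{8}$$

Neither $g$ nor $\mathcal R$ depends on $a$.

*Choice of a starting allocation.* Let $a\le p-6L$ be in the domain. Among the optimal allocations of $a$, choose one, $x$, that differs from $y'$ in as few coordinates as possible. The total of $y'$ exceeds $a$ by more than $k^2$, so $x_i<y'_i$ for at least $k$ indices.

Suppose that also $x_i>y'_i$ for at least $k$ indices. Lemma 4(a) then gives a non-empty set $Z$ of differing coordinates with $\sum_{i\in Z}(y'_i-x_i)=0$. As $y'$ has price $\lambda'$,

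$$\sum_{i\in Z}\big(u_i(y'_i)-u_i(x_i)\big)\ge\lambda'\sum_{i\in Z}(y'_i-x_i)=0.$$

Replacing $x$ by $y'$ on $Z$ contradicts the choice of $x$. Hence $x_i>y'_i$ for fewer than $k$ indices.

*Fine adjustments.* Delete those indices from $\mathcal R$. By Lemma 4(b), we can delete fewer than $g$ further indices so that the remaining set $\mathcal R'$ satisfies

$$D:=\sum_{i\in\mathcal R'}(y'_i-x_i)\equiv0\pmod g.$$

Let $E$ be the list of the numbers $e_i/g$, $i\in\mathcal R'$. Fewer than $2k$ indices were deleted, so by (8) the list $E$ satisfies the hypothesis of Lemma 5. Moreover,

$$D+g\,\Sigma E=\sum_{i\in\mathcal R'}(y_i-x_i)\le n_0k=L. \tag{9}$$

*Coarse adjustments.* By (9), the positive differences $y_i-x_i$ with $i\notin\mathcal R'$ sum to at least $5L$. Group them by Lemma 4(b). Each group has a sum $gv$ with $1\le v\le k$, and the ungrouped differences sum to less than $k^2$.

Put groups into a first family until its sum reaches $2L$, and put the other groups into a second family. The second family has sum at least $5L-k^2-(2L+k^2)\ge2L$. Let $G_1$ and $G_2$ list the values $v$ in the two families.

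*The move.* Let $w\in[L,2L]$ be a multiple of $g$, and put $T=(w-D)/g$. By (9) and $D\ge0$, we have $\Sigma E\le T\le2L/g$. Lemma 5 expresses $T$ as a sum of selected members of $E$, $G_1$ and $G_2$.

Move the selected indices of $\mathcal R'$, and all indices in selected groups, from $x_i$ to $y_i$. Move the other indices of $\mathcal R'$ from $x_i$ to $y'_i$. The total increases by $D+gT=w$.

Every coordinate that changes moves upwards, to a point that is optimal at price $\lambda$ or at price $\lambda'\ge\lambda$. It therefore gains at least $\lambda$ per unit moved. The total gain is at least $\lambda w$. □

**Lemma 7** $\gamma(u)\le13L=O(k^2\log k)$.

**Proof.** Let $R^{min}\le q\le R^{max}-13L$. Choose an allocation in the chain with total $p\in[q+6L,\,q+6L+k)$, and let $\lambda$ be its price. Lemma 6 gives a number $g\le k$.

Now apply Lemma 6 to the reflected functions $x\mapsto u_i(-x)$, with the chain reversed and the prices negated. This gives $g'\le k$ such that $u(a-w)\ge u(a)-\lambda w$ for all $a\ge p+6L$ and all multiples $w$ of $g'$ in $[L,2L]$.

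Since $gg'\le k^2\le L$, the interval $[L,2L]$ contains a multiple $w$ of $gg'$. We have $q\le p-6L$ and $q+13L\ge p+6L$. Thus $(w,\lambda w)$ is a $13L$-stride at $q$. □

**An Example.** Lemma 7 is tight up to the logarithmic factor. For $k\ge3$, aggregate $k$ functions with domain $\{0,k\}$ and $k$ functions with domain $\{0,k-1\}$, all with value zero.

Put $M=(k-1)(k-2)$, and suppose that $(w,c)$ is an $M$-stride at $0$. Then $w$, $(k-2)k-w$ and $(k-2)(k-1)-w$ all belong to the domain. Each of $(k-2)k$ and $(k-2)(k-1)$ has only one representation as a non-negative integer combination of $k$ and $k-1$. Hence $w$ is divisible by both $k$ and $k-1$, which contradicts $w\le M$.

## 4 Proof of Theorem 1

A concave function is the aggregate of a one-point function and one function of span 1 for each of its increments. So $u$ is an aggregate of functions of span at most $k$. Lemmas 7 and 1 give $\gamma(f_1)=O(k^2\log k)$. By Lemmas 2 and 3, Algorithm 1 is correct and runs in $O(Nk^2\log k)$ time. It reads only the two tables. □

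## 5 Finding all Candidates in a Segment with Errors

We turn to Theorem 2. Fix a segment of $f_1$ and a concave or convex $\phi$ satisfying (2). Throughout this section we assume $\Delta\le2N$. Consider the matrices

$$A[r,b]=f_1(r-b)+f_2(b),\qquad B[r,b]=\phi(r-b)+f_2(b).$$

They are defined on the diagonal *band* where $r-b$ belongs to the segment, and there $B-\Delta\le A\le B$.

Let $Q$ be a square of consecutive rows and columns inside the band, with side $q$ a power of two. Our task in this section is to compute the row maxima of $A$ within $Q$.

If $\phi$ is concave, $B$ satisfies (3). If $\phi$ is convex, it does so after the order of the rows is reversed, and we use that order when speaking of positions in $Q$.

The *defect* of a rectangle is the left side of (3) minus the right side, evaluated at its four corners. It is the sum of the non-negative defects of the adjacent $2\times2$ submatrices inside the rectangle. Hence it cannot increase when the rectangle shrinks.

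**Definition 2** *Let $H(r)$ be the maximum of row $r$ of $B$ within $Q$. An entry $(r,b)$ of $Q$ is a candidate if $B[r,b]\ge H(r)-\Delta$. A square is flat if its defect is at most $2\Delta$.*

Every entry that maximizes a row of $A$ within $Q$ is a candidate. There may be quadratically many candidates, so we cover them by flat squares instead of listing them.

---

**Algorithm 2:** ROW MAXIMA IN A SQUARE

Compute $H$ by Fact 1 and visit $Q$. To visit a square $S$:

1. Compute the row maxima of $B$ within $S$ by Fact 1. If $S$ contains no candidate, return.
2. If $S$ is flat, compute the row maxima of $A$ within $S$ by Lemma 9, and update the best value found for each row.
3. Otherwise, divide $S$ into four equal squares and visit them.

---

A square of side 1 is flat. Hence every candidate ends up in a square treated in Step 2, and the algorithm is correct.

### 5.1 The Number of Squares

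**Lemma 8** *The sides of the visited squares sum to $O(q\log 2q)$.*

**Proof.** Index the squares of side $\ell$ in the subdivision of $Q$ by row and column numbers $(i,j)$. We claim that at most two squares with the same value of $i+j$ are divided in Step 3.

Suppose that three are, and call them $S_1,S_2,S_3$ in order of increasing $i$. There are candidates $(r,b')\in S_1$ and $(r',b)\in S_3$. Row $r$ precedes row $r'$, we have $b<b'$, and the rectangle they span contains $S_2$. Its defect is

$$\big(B[r,b]-B[r,b']\big)+\big(B[r',b']-B[r',b]\big)\le2\Delta.$$

Thus $S_2$ is flat and would not have been divided.

There are fewer than $2q/\ell$ values of $i+j$. So fewer than $4q/\ell$ squares of side $\ell$ are divided, and the sides of their children sum to less than $8q$. Sum over the levels. □

### 5.2 Flat Squares

**Lemma 9** *The row maxima of $A$ within a flat square of side $\ell$ can be computed in $O(\ell\Delta\log N)$ time.*

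**Proof.** We may assume $\ell\ge2$. In the square, $a=r-b$ ranges over an interval $[m-\ell+1,m+\ell-1]$, and the defect equals

$$|2\phi(m)-\phi(m-\ell+1)-\phi(m+\ell-1)|.$$

At the midpoint, $\phi$ is therefore within $\Delta$ of its chord over the interval. By concavity or convexity, it stays on one side of the chord and within $2\Delta$ of it everywhere. Let $\lambda$ be the slope of the chord. By (2), the values $f_1(a)-\lambda a$ lie in $[c_1,c_1+3\Delta]$, where $c_1$ is their minimum.

We have

$$A[r,b]=\lambda r+\big(f_1(a)-\lambda a\big)+\big(f_2(b)-\lambda b\big).$$

Define $c_2$ so that $c_2+3\Delta$ is the maximum of $f_2(b)-\lambda b$ over the columns of the square. A column with $f_2(b)-\lambda b<c_2$ loses to the maximizing column in every row, so we discard it. For all $a$ and all remaining $b$, put

$$U(a)=\lfloor2(f_1(a)-\lambda a-c_1)\rfloor,\qquad V(b)=\lfloor2(f_2(b)-\lambda b-c_2)\rfloor.$$

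These integers lie in $[0,6\Delta]$. The two roundings together lose less than 2, and $A[r,b]$ is an integer. Hence

$$A[r,b]=\Big\lceil\tfrac12\big(U(r-b)+V(b)\big)+c_1+c_2+\lambda r\Big\rceil.$$

It therefore suffices to find the maximum of $U(r-b)+V(b)$ for each row. This is the largest exponent of $Y$ that accompanies $X^r$ in

$$\Big(\sum_aX^aY^{U(a)}\Big)\Big(\sum_bX^bY^{V(b)}\Big).$$

Shift the exponents of $X$ to start at zero and substitute $X=Y^{12\Delta+1}$. We obtain one product of polynomials of degree $O(\ell\Delta)$ with coefficients 0 and 1. The fast Fourier transform computes it within the stated time. □

By Lemmas 8 and 9, Algorithm 2 takes $O(q\Delta\log^2N)$ time.

## 6 Proof of Theorem 2

Suppose first that the segments and a value $\Delta\le2N$ are given. On a $\Delta$-concave segment, take $\phi$ to be the least concave majorant of $f_1$. On a $\Delta$-convex segment, take the greatest convex minorant plus $\Delta$. These functions satisfy (2) whenever any function of the same shape does. They are found in linear time by a convex hull scan, and their values are rationals occupying a constant number of words.

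Extend $f_2$ outside its interval by the constant

$$\min f_2-(\max f_1-\min f_1)-1.$$

An allocation using one of the new points is worse than every original allocation. So the extension does not change $f_t$ at any feasible total.

Consider a segment of length $n$. A dyadic square is a set $[iq,(i+1)q)\times[jq,(j+1)q)$ with $q$ a power of two. Take the maximal dyadic squares inside the band of the segment that meet an original column of $f_2$. They cover all the relevant entries, and their sides are at most $n$.

The parent of a maximal square meets one of the two boundary diagonals of the band. Hence there are $O(1+I_2/q)$ such squares of side $q$, and they can be listed by following these diagonals. Their sides sum to $O(n+I_2\log N)$.

Run Algorithm 2 on each square, for each segment, and keep the best value for each total. This takes $O(\Delta(I_1+sI_2)\log^3N)$ time.

It remains to find the segments and $\Delta$. For a fixed $\Delta$, an interval can be tested in linear time by the two hull scans, and every subinterval of an admissible segment is admissible. Repeatedly taking the longest admissible prefix therefore minimizes the number of segments. With doubling and binary search, this costs $O(I_1\log N)$ time in all.

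Do this for each power of two $\Delta'\le2I_1$, obtaining $s'$ segments, and choose the value that minimizes $\Delta'(I_1+s'I_2)$. If $I_1I_2$ is smaller still, try all pairs instead. When $\Delta\le I_1$, some $\Delta'\in[\Delta,2\Delta)$ has $s'\le s$. When $\Delta>I_1$, we have $I_1I_2\le\Delta sI_2$. The bound follows in both cases. □

## 7 Practical Implications

Consider $m$ loads, each with value $0$ at the amounts 0 and 2 and value $-K<0$ at the amount 1. Their aggregate is $0$ at even totals and $-K$ at odd totals. It has $\Omega(m)$ convex or concave segments, and allowing an error smaller than $K$ does not change this. Its grain, however, is at most 2, since $(2,0)$ is a stride everywhere. Algorithm 1 aggregates it with any other function in linear time.

The large constant in Lemma 7 appears only in the analysis. The algorithm tests the table and stops doubling as soon as it has the strides it needs. It is correct on every input.

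Working from tables matters in the distributed setting of Andersson and Ygge, where a node sees only what its two children send. Suppose that all participants except one are concave or have span at most $k$, and that their tables have total length $N_{tot}$. At every node of a binary aggregation tree, at least one child does not contain the exceptional participant. Theorem 1 thus applies at every node. A tree of depth $d$ is processed in $O(dN_{tot}k^2\log k)$ time, and no node has to know which child is the regular one, since it can run the algorithm both ways in parallel.

Theorem 2 also gives an approximation for real values. Scale both functions by $2/\varepsilon$ and round down. If $f_1$ had $s$ segments with error $\Delta$, the rounded function has $s$ segments with error at most $2\Delta/\varepsilon+1$. Provided the scaled values fit in a word, we obtain every value of $f_t$ within $\varepsilon$ in $O((1+\Delta/\varepsilon)(I_1+sI_2)\log^3N)$ time.

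## 8 Conclusions and Future Work

We have considered two forms of near-concavity: being an aggregate of narrow functions, and, for integer values, lying close to a concave function. In both cases one well-shaped operand gives, up to logarithmic factors, the bounds $Nk^2$ and $N\Delta$ that were previously proved for two. In the second case, nearly convex segments can be handled as well.

The example in Section 3 shows that an algorithm whose cost is proportional to the grain cannot improve substantially on $k^2$. It is not a lower bound for the problem, and we do not know whether $\tilde O(Nk)$ time is possible from the tables alone. We also leave open whether many wide functions, each with a bounded number of segments, can be aggregated in time nearly linear in their total length.

## References

[Aggarwal *et al.*, 1987] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

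[Alman and Vassilevska Williams, 2026] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[Andersson and Ygge, 2001] A. Andersson and F. Ygge. Efficient resource allocation with non-concave objective functions. *Computational Optimization and Applications*, 20, 2001.

[Axiotis and Tzamos, 2019] K. Axiotis and C. Tzamos. Capacitated dynamic programming: Faster knapsack and graph algorithms. In *Proceedings of ICALP*, 2019. arXiv:1802.06440.

[Bateni *et al.*, 2018] M. Bateni, M. Hajiaghayi, S. Seddighin, and C. Stein. Fast algorithms for knapsack via convolution and prediction. In *Proceedings of STOC*, 2018.

[Bringmann and Cassis, 2023] K. Bringmann and A. Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. In *Proceedings of ESA*, 2023. arXiv:2305.01593.

[Bringmann and Wellnitz, 2021] K. Bringmann and P. Wellnitz. On near-linear-time algorithms for dense subset sum. In *Proceedings of SODA*, 2021.

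[Bui, 2026] H. D. Bui. Faster stable numerical polynomial multiplication. arXiv:2610.00387, 2026.

[Galil and Margalit, 1991] Z. Galil and O. Margalit. An almost linear-time algorithm for the dense subset-sum problem. *SIAM Journal on Computing*, 20(6):1157–1189, 1991.

[Gribanov *et al.*, 2022] D. V. Gribanov, I. A. Shumilov, and D. S. Malyshev. Structured (min,+)-convolution and its applications for the shortest vector, closest vector, and separable nonlinear knapsack problems. arXiv:2209.04812, 2022.

[Klawe and Kleitman, 1990] M. M. Klawe and D. J. Kleitman. An almost linear time algorithm for generalized matrix searching. *SIAM Journal on Discrete Mathematics*, 3(1):81–97, 1990.

[Polak *et al.*, 2021] A. Polak, L. Rohwedder, and K. Węgrzycki. Knapsack and subset sum with small items. In *Proceedings of ICALP*, 2021. arXiv:2105.04035.

[Zhou, 2026] H. Zhou. On the structure of (min,+) convolution. arXiv:2608.13310, 2026.
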